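# When Is Symmetry Slippage the Only Obstruction? Completeness, Correspondence, and Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant architecture exhibits *symmetry slippage* when it realizes symmetries that were not prescribed. Slippage costs expressivity, but its absence has carried no guarantee. We prove one for deep networks built from channel mixing and an arbitrary library of continuous operations. On inputs that generate the feature space, such networks approximate exactly the continuous maps equivariant under their realized symmetry group, unless the library is affine, holomorphic, or triangular. Each exception destroys this conclusion. The group may be noncompact, and the operations may be polynomial, nonsmooth, or take several arguments. For twice continuously differentiable libraries, we also characterize when partial symmetries determine the approximable maps on *all* inputs. Both results follow from a Stone–Weierstrass theorem for spaces of functions closed under nonlinear vector operations. We deduce a Galois correspondence between architectures and matrix groups, and prove that analytic grippage encodings restore universality almost everywhere after finite-index slippage. Three case studies apply the theory to Lie Neurons, Clifford networks, and gated steerable networks.

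## 1 Introduction

An equivariant architecture $\mathscr A$ is meant to obey a prescribed transformation law $\mathrm A$ and to be otherwise unconstrained. Hume, Bamberger, and Bronstein (2026) study one way in which the second aim fails: the law $\operatorname{Sym}\mathscr A$ that the architecture realizes may contain transformations outside $\mathrm A$. They call this *symmetry slippage*, find it in nine research areas, and remove it with appended features called *grippage encodings* (GEs). They also propose computing $\operatorname{Sym}\mathscr A$ for many classes of architectures.

The value of that program depends on a converse. If $\operatorname{Sym}\mathscr A=\mathrm A$, can $\mathscr A$ approximate every target that obeys $\mathrm A$? Hume et al. list the lack of such a guarantee as a limitation of GEs. Existing universality theorems do not supply it. They treat a particular architecture, or assume pointwise activations, or start from a complete supply of polynomial invariants (Appendix A).

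We answer the question for networks of unbounded depth and width with skip connections, assuming only that their operations are continuous. Our contributions are:

- **(Completeness)** On generating inputs, a library is universal for a group $H$ if and only if its realized group is $H$ and it is not affine, holomorphic, or triangular (Theorem 4). A second necessary and sufficient condition covers triangular libraries and, for $C^2$ operations, arbitrary inputs (Theorem 7).
- **(Correspondence)** Outside the three exceptions, expressivity is ordered by reverse inclusion of realized groups. Smooth libraries realize exactly the groups that are closed in the space of all matrices (Theorem 8).
- **(Corrections)** We determine exactly what a GE restores, and show that one additional smooth operation gives universality for any such prescribed group (Theorem 9).

## 2 Background and Motivation

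**Transformation Laws.** For an architecture $\mathscr A$ with inputs $X$ and outputs $Y$, the law $\operatorname{Sym}\mathscr A$ consists of the pairs $(\sigma,\tau)$ in an ambient group $J_X\times J_Y$ such that $f\sigma=\tau f$ for every realized function $f$.

**Libraries.** Fix a Euclidean space $V$ of dimension $n\ge1$, the feature space of one channel.

**Definition 1.** A *library* $\mathcal O$ is a set of continuous *operations* $\phi:V^r\to V$, where $r\ge0$ depends on $\phi$. The *networks* with $c\geq 1$ input channels form the smallest linear space $\mathscr A_c$ of maps $V^c\to V$ that contains the coordinate projections and is closed under $(f_1,\dots,f_r)\mapsto\phi(f_1,\dots,f_r)$ for $\phi\in\mathcal O$. A map on a compact $K\subset V^c$ is *approximable* if it is a uniform limit of networks.

Linear combinations model channel mixing and skip connections. Biases are operations with $r=0$. Convolutions, tensor products, gates, and attention are operations too, one for each value of their parameters. Several feature types are handled by taking $V$ to be their direct sum and placing the projections in $\mathcal O$. Inputs of prescribed types then form a subspace of $V^c$, which causes no difficulty because $K$ is arbitrary.

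**Generating Inputs.** A *subalgebra* is a subspace of $V$ closed under $\mathcal O$. An input $x\in V^c$ generates the subalgebra $\langle x\rangle=\{f(x):f\in\mathscr A_c\}$, and is *generating* if $\langle x\rangle=V$. Generating inputs form an open set, which has full measure when $c\ge n$. If $\mathcal O$ is analytic, they have full measure in every linear space of inputs that contains one, since linear independence of $n$ network values is detected by an analytic determinant.

**A Motivating Pair.** On $\mathbb R^2$, the operation $(u,w,v)\mapsto(u\cdot w)v$ slips from $\operatorname{SO}(2)$ to $\operatorname{O}(2)$. Adding $(u,w,v)\mapsto\det[u\;w]\,v$ removes the slippage, and we will see that it gives universality. By contrast, the operations $z\mapsto iz$ and $z\mapsto z^5$ on $\mathbb C$ realize exactly the rotation group $C_4$. There is no slippage, yet no network approximates the $C_4$-equivariant map $|z|^2z$ on an annulus, because all networks are holomorphic. Our task is to find every phenomenon of the second kind.

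## 3 Completeness of Realized Symmetries

### 3.1 Generating Inputs

Let $\operatorname{Aut}\mathcal O$ be the group of $g\in\operatorname{GL}(V)$ such that $\phi(ga_1,\dots,ga_r)=g\phi(a_1,\dots,a_r)$ for all $\phi\in\mathcal O$ and $a\in V^r$. It is computed one operation at a time, and it is the end-to-end law.

**Proposition 2.** *If some input in $V^c$ is generating, then $\operatorname{Sym}\mathscr A_c=\{(g^{\oplus c},g):g\in\operatorname{Aut}\mathcal O\}$. This holds whether the ambient groups are the general linear groups or the groups of all bijections.*

An *ideal* of a subalgebra $B$ is a subspace $P\subset B$ such that $\phi(a+u)-\phi(a)\in P$ for all $\phi\in\mathcal O$, $a\in B^r$, and $u\in P^r$. The operations then descend to $B/P$.

**Definition 3.** A library is

- *affine* if all its operations are affine;
- *holomorphic* if some complex structure on $V$ makes all its operations holomorphic;
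- *triangular* if $V$ has an ideal other than $0$ and $V$.

It is *nondegenerate* if it is none of these.

In a triangular library, information stored in some subspace never leaves it, as under a causal mask.

For $H\le\operatorname{GL}(V)$, call $F:K\to V$ *$H$-equivariant* if $F(gx)=gF(x)$ whenever $g\in H$ and $x,gx\in K$. Call $\mathcal O$ *$H$-universal* if, for every $c$ and every compact set $K\subset V^c$ of generating inputs, the approximable maps on $K$ are exactly the continuous $H$-equivariant maps.

**Theorem 4.** *A library $\mathcal O$ is $H$-universal if and only if it is nondegenerate and $\operatorname{Aut}\mathcal O=H$.*

For a nondegenerate equivariant architecture, proving universality and ruling out slippage are therefore the same problem. Nondegeneracy itself is easy to check, and it survives the addition of operations.

**Proposition 5.** *(a) A $C^2$ library is nondegenerate if and only if some operation is not affine and the partial Jacobians $\partial_j\phi(a)$ generate $\operatorname{End}(V)$ as a unital algebra.*

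*(b) A library is nondegenerate if $(u,w,v)\mapsto b(u,w)v$ is a network for some nondegenerate real bilinear form $b$.*

### 3.2 Arbitrary Inputs

On special inputs, or in a triangular library, networks can obey laws that come from no group acting on $V$. Weisfeiler–Lehman equivalence is the familiar example. To describe these laws, call a linear bijection an *isomorphism* if it commutes with all operations.

A *partial symmetry* from $x$ to $y$ is an isomorphism $T:\langle x\rangle/P\to\langle y\rangle/Q$, for ideals $P$ and $Q$, such that $T(x_i+P)=y_i+Q$ for every channel $i$. A map $F:K\to V$ is *lawful* if $F(x)\in\langle x\rangle$ for all $x\in K$, and $T(F(x)+P)=F(y)+Q$ for every partial symmetry between points of $K$. Approximable maps are continuous and lawful.

**Definition 6.** A *factor* of a subalgebra $B$ is a quotient $I/J$ of ideals $J\subsetneq I$ of $B$ with no ideal strictly between them. Each $\phi\in\mathcal O$ and $a\in B^r$ induce a map
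$$\phi_a:(I/J)^r\to I/J,\qquad \phi_a(u)=\phi(a+u)-\phi(a)\bmod J.$$
The factor is *affine* if all $\phi_a$ are linear, and *holomorphic* if some complex structure on $I/J$ makes them all holomorphic. In either case it is *rigid*.

**Theorem 7.** *(a) For any library, every continuous lawful map on every compact set of generating inputs is approximable if and only if $V$ has no rigid factor.*

*(b) For a $C^2$ library, every continuous lawful map on every compact set of inputs is approximable if and only if no subalgebra has a rigid factor.*

The usual route to such a theorem multiplies features by invariant scalars and applies Stone–Weierstrass. A general library provides neither scalars nor multiplication. Our proof constructs both, by evaluating central polynomials on the Jacobians of the operations.

## 4 Corresponding Architectures and Groups

Write $\mathcal O\preceq\mathcal O'$ if every $\mathcal O$-network is approximable by $\mathcal O'$-networks on every compact set of inputs whose channels span $V$. Two libraries are *equivalent* if this holds in both directions.

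**Theorem 8.** *(a) For nondegenerate libraries, $\mathcal O\preceq\mathcal O'$ if and only if $\operatorname{Aut}\mathcal O'\le\operatorname{Aut}\mathcal O$.*

*(b) A group $H\le\operatorname{GL}(V)$ equals $\operatorname{Aut}\mathcal O$ for a nondegenerate $C^\infty$ library if and only if $H$ is closed in $\operatorname{End}(V)$. One operation suffices.*

*(c) Every nondegenerate analytic library is equivalent to a polynomial one.*

Thus $\mathcal O\mapsto\operatorname{Aut}\mathcal O$ is an order-reversing bijection from equivalence classes of smooth nondegenerate libraries to subgroups closed in $\operatorname{End}(V)$. These include all compact groups and all closed volume-preserving groups. Hume et al. show that analytic maps inherit the group-closure of polynomials. Part (c) strengthens this from symmetries to approximable maps.

## 5 Correcting Symmetry Slippage

### 5.1 Guarantees for Grippage Encodings

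Let $G=\operatorname{Aut}\mathcal O$, let $H\le G$ be prescribed, and let $X\subset V^c$ be a $G$-invariant subspace of inputs. We append a continuous $H$-equivariant feature $\kappa:X\to V^{c'}$ as extra channels, giving the functions $f(x,\kappa(x))$. In the terminology of Hume et al., $\kappa$ is a *GE* if, for each $g\in G\setminus H$, at least one of these functions fails to commute with $g$.

**Theorem 9.** *Assume in (a) and (b) that $\mathcal O$ is nondegenerate and that $K\subset X$ is a compact set of generating inputs.*

*(a) After appending $\kappa$, a continuous $F:K\to V$ is approximable if and only if $F(gx)=gF(x)$ whenever $g\in G$, $x,gx\in K$, and $\kappa(gx)=g\kappa(x)$.*

*(b) Suppose $[G:H]<\infty$ and $\kappa$ is an analytic GE. There is a closed null set $E\subset X$ such that every continuous $H$-equivariant map is approximable on every such $K$ disjoint from $E$.*

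*(c) For any library and any $H\le G$ closed in $\operatorname{End}(V)$, adding one smooth operation makes the library $H$-universal.*

### 5.2 Case Studies

**Case Study 1: Lie Neurons.** Let $V=\mathfrak g$ be a real simple Lie algebra with Killing form $b$. Lie Neurons (Lin et al., 2024) use the bracket and the activation $(x,d)\mapsto x+\max(b(x,d),0)\,d$. Every ideal of this library is a Lie ideal, and the activation is not real-analytic. The library is therefore nondegenerate, with group $\operatorname{Aut}\mathfrak g$. Since $\mathfrak g$ is generated by two elements (Kuranishi, 1951), almost every input with $c\ge2$ is generating.

By Theorem 4, the slippage from inner to all automorphisms found by Hume et al. is the only limitation on these inputs. For $\mathfrak{sl}_3(\mathbb R)$ the index is two, and $\kappa(x)=\operatorname{tr}(x_1^3)x_1$ does not commute with the outer automorphism $x\mapsto-x^\top$. By Theorem 9(b), this one channel gives universality for the adjoint action almost everywhere.

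The holomorphic exception occurs here too. On $\mathfrak{so}(1,3)\cong\mathfrak{sl}_2(\mathbb C)$, the bracket alone realizes the same group $\operatorname{Aut}\mathfrak g$, but it is complex bilinear and so not universal.

**Case Study 2: Clifford Networks.** Let $V=\operatorname{Cl}(p,q)$, with the constant $1$, the geometric product, and the grade projections (Ruhe et al., 2023). The scalar part of $uw$ is a nondegenerate bilinear form, so Proposition 5(b) applies. The grade-preserving algebra automorphisms form $\operatorname{O}(p,q)$. Hence the library is $\operatorname{O}(p,q)$-universal, in particular on inputs whose vector parts span $\mathbb R^{p,q}$. Adding the pseudoscalar as a constant makes it $\operatorname{SO}(p,q)$-universal.

In signature $(1,d)$, add also $(u,v)\mapsto\operatorname{sign}(u^0)\max(\langle u,u\rangle,0)\,v$, evaluated on the vector part of $u$. This continuous form of the time-orientation GE of Hume et al. makes the library $\operatorname{SO}^+(1,d)$-universal.

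In the projective algebra $\operatorname{Cl}(3,0,1)$, the multiples of the null generator form an ideal. The deficiency observed by de Haan et al. (2024) is thus an instance of the triangular exception.

**Case Study 3: Gated Steerable Networks.** Let $V=\bigoplus_iV_i$ be an orthogonal sum, with one block for each node and feature type. Suppose the library contains a gate $v\mapsto(\sigma(|v_i|^2)v_i)_i$ with $\sigma'(0)\ne0$. Then the approximable maps on *every* compact set are exactly the continuous lawful maps (Appendix B.4). The other operations can be any continuous maps, including masked attention, message passing, and tensor products.

## 6 Discussion

Apart from three recognizable degeneracies, the realized symmetry group determines what a deep architecture can approximate on generating inputs. Every exact computation of that group for a nondegenerate library is consequently a universality theorem.

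The results have three limitations. They fix the feature space and let depth and width grow, so they give no rates and do not describe fixed depth. Theorem 7(b) assumes two continuous derivatives, and we do not know whether continuity suffices there. Finally, they concern the functions an architecture contains, and leave open whether training finds them.

### Reproducibility Statement

All proofs are in Appendix B. The paper contains no experiments.

## A Related Work

**Equivariant Universality.** Yarotsky (2022), Bogatskiy et al. (2020), Dym and Maron (2021), and Villar et al. (2021) start from a group and use its invariant theory to obtain a universal architecture. We start from arbitrary operations and use no invariant theory of their group. Keriven and Peyré (2019) and Azizian and Lelarge (2021) prove Stone–Weierstrass theorems for graph networks. The closest general result is that of Pacini et al. (2025b), who characterize deep networks by entrywise separation, for finite groups, permutation representations, and pointwise activations. Their theorems also control depth, which matters because separation does not determine approximation for shallow networks (Pacini et al., 2025a). The null-set argument in Theorem 9(b) is that of Blum-Smith et al. (2024), who pass generically separating invariants to finite-index subgroups.

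**Degenerate Activations.** Without symmetry, the affine obstruction appears in Kidger and Lyons (2020) and Kratsios et al. (2026), and the holomorphic one in Voigtlaender (2023). Mollifying and differentiating an activation is the device of Leshno et al. (1993).

**Algebraic Precedents.** Two-point criteria for uniform approximation go back to Stone (1948), with extensions to operator algebras by Kaplansky (1951) and to modules by Nachbin (1967). Exact interpolation on finite sets, together with its affine obstruction, is classical in universal algebra (Baker and Pixley, 1975; Hagemann and Herrmann, 1982). Razmyslov (1994) uses alternating polynomials to study simple algebras with multilinear operations, and Lemma 14 adapts that idea. To our knowledge, the uniform approximation theorem for arbitrary nonlinear operations and the classification of its failures are new.

## B Elaborations Upon and Proofs of Results

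We use three classical facts.

- **Density.** A unital algebra acting irreducibly on a finite-dimensional real space $I$ either induces all of $\operatorname{End}(I)$ or commutes with a complex structure on $I$. This combines Schur's lemma, Frobenius's theorem, and Jacobson density.
- **Central polynomials** (Formanek, 1972; Razmyslov, 1973). For each $d\ge1$ there is a noncommutative polynomial $\chi_d$ without constant term whose values on real $d\times d$ matrices are scalar and not all zero. It vanishes on smaller matrices, as one sees by embedding them in a corner.
- **Stone–Weierstrass.** For compact Hausdorff $Z$, the closure of a subalgebra $\mathcal S\subset C(Z,\mathbb R)$ consists of the continuous functions that vanish where all of $\mathcal S$ vanishes and agree at any two points that $\mathcal S$ does not separate.

Quotients carry the quotient norm, and "minimal ideal" means minimal nonzero ideal. The subspaces of $V$ form a compact space, the union of the Grassmannians. If $B_j\to B$ and $P_j\to P$, where $P_j$ is an ideal of a subalgebra $B_j$, then $P$ is an ideal of the subalgebra $B$. This follows by approximating the arguments of each operation and using continuity.

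Write $\Delta\phi(a;u,w)=\phi(a+u+w)-\phi(a+u)-\phi(a+w)+\phi(a)$. We will use the following observation twice.

$(*)$ *If $P\subsetneq I$ are ideals of $B$, and $\Delta\phi(a;u,w)\in P$ for all $\phi$, $a\in B^r$, and $u,w\in I^r$, then $B$ has an affine factor.*

Indeed, on a minimal ideal of $B/P$ inside $I/P$, each $\phi_a$ is additive and continuous, hence linear.

### B.1 A Stone–Weierstrass Theorem for Libraries

**Theorem 10.** *Let $K$ be a compact metric space, and let $M\subset C(K,V)$ be a closed linear subspace that is closed under $\mathcal O$. Put $M_x=\{m(x):m\in M\}$. Assume one of the following:*

- **(G)** *$M_x=V$ for all $x$, and $V$ has no rigid factor;*
- **(S)** *$\mathcal O$ is $C^2$, and no subalgebra has a rigid factor.*

*If $f\in C(K,V)$ agrees at each pair of points with some member of $M$, then $f\in M$.*

We approximate $f$ in all quotients of dimension at most $k$, by induction on $k$. We first need derivatives, a space of quotients, and uniform bounds.

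**Derivatives.** Under (G), compactness gives $z_1,\dots,z_N\in M$ whose values span $V$ at every $x$. The surjection $\Gamma_x:t\mapsto\sum_it_iz_i(x)$ has a right inverse $\Gamma_x^+$ depending continuously on $x$. For $\phi\in\mathcal O$ and a smooth compactly supported probability density $\rho$ on $(\mathbb R^N)^r$, put
$$\psi_x(v)=\int\rho(t)\,\phi(v+\Gamma_xt)\,dt=\int\rho(t-\Gamma_x^+v)\,\phi(\Gamma_xt)\,dt,$$
with $\Gamma_x$ and $\Gamma_x^+$ applied in each argument. The first integral shows that $\psi_x$ respects all ideals, and that $x\mapsto\psi_x(a(x))$ belongs to $M$ for $a\in M^r$. The second shows that $\psi_x$ is smooth, with derivatives jointly continuous in $(x,v)$. As $\rho$ concentrates at $0$, we have $\psi_x\to\phi$ locally uniformly. Under (S), simply take $\psi_x=\phi$.

For each such $\psi$ and each $a\in M^r$, define *Jacobians* and *Hessians* by
$$(Lm)(x)=\partial_j\psi_x(a(x))[m(x)],\qquad \beta(m,m')(x)=\partial_i\partial_j\psi_x(a(x))[m(x),m'(x)].$$
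For $m,m'\in M$, these belong to $M$, being uniform limits of difference quotients. Let $\mathcal L$ be the unital algebra of operators on $M$ generated by the Jacobians and the maps $\beta(m,\cdot)$ with $m\in M$.

**Points.** A *point* is a pair $p=(x,P)$, where $x\in K$, the space $M_x+P$ is a subalgebra, and $P$ is an ideal of it. Put $A_p=(M_x+P)/P$ and $m(p)=m(x)+P$.

The set $\Omega$ of points is compact. Indeed, if $(x_j,P_j)\to(x,P)$, a subsequential limit of $M_{x_j}+P_j$ is a subalgebra that contains $M_x$ and has $P$ as an ideal. Hence $(x,P)$ is a point.

Identify $m(p)$ with the projection of $m(x)$ to $P^\perp$. Then $m(p)$ is continuous in $p$, so $\Omega_k=\{p:\dim A_p\le k\}$ is closed. Each $L\in\mathcal L$ and each Hessian $\beta$ induce maps $L_p$ and $\beta_p$ on $A_p$, with norms bounded independently of $p$.

The ideals of $A_p$ are exactly its $\mathcal L$-invariant subspaces. One direction follows by differentiation. The other follows by integrating the Jacobians along segments and, under (G), letting $\psi_x\to\phi$.

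Call $p$ and $q$ *linked* if $m\mapsto m(p)$ and $m\mapsto m(q)$ have the same kernel in $M$. Their *link* is the isomorphism $m(p)\mapsto m(q)$.

**Lemma 11.** *Let $\mathcal O$ be $C^2$, and let $T_j:B_j/P_j\to B_j'/P_j'$ be isomorphisms between quotients of subalgebras, with $\|T_j\|\to\infty$. Suppose that*
$$R_j=\{(b,b')\in B_j\times B_j':T_j(b+P_j)=b'+P_j'\}$$
*converges to $R\subset V\times V$. Then the second projection $B'$ of $R$ is a subalgebra with an affine factor.*

*Proof.* Each $R_j$ is closed under the operations, hence so are $R$ and $B'$. Choose $(u_j^0,w_j^0)\in R_j$ with $|u^0_j|=\|T_j\|^{-1}$ and with $w_j^0$ a unit vector orthogonal to $P_j'$. Pass to a subsequence along which $w_j^0\to w^0$ and $P_j'\to P'$. By continuity, $P'$ is an ideal of $B'$.

Call a convergent sequence $(u_j,w_j)\in R_j$ *fast* if $|u_j|=O(\|T_j\|^{-1})$. The limits of the $w_j$ along fast sequences form a subspace $I\subset B'$. It contains $P'$ and also $w^0\notin P'$.

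Fix $\phi$, $a\in(B')^r$, and $w,w'\in I^r$. Choose a convergent sequence $(b_j,a_j)\in R_j^r$ with $a_j\to a$, and fast sequences $(u_j,w_j)$ and $(u_j',w_j')$ for $w$ and $w'$. Since $\phi$ is locally Lipschitz, the sequence
$$\big(\phi(b_j+u_j)-\phi(b_j),\ \phi(a_j+w_j)-\phi(a_j)\big)$$
is fast. Thus $I$ is an ideal of $B'$.

Finally, $\big(\Delta\phi(b_j;u_j,u_j'),\Delta\phi(a_j;w_j,w_j')\big)$ lies in $R_j$, and its first entry is $O(\|T_j\|^{-2})$. Its second entry is therefore within $O(\|T_j\|^{-1})$ of $P_j'$. So $\Delta\phi(a;w,w')\in P'$, and $(*)$ applies. ∎

**Lemma 12.** *There is $C\ge1$ such that (i) every link has norm at most $C$, and (ii) for every point $p$, all ideals $I,J$ of $A_p$ with $I\cap J=0$, and all $v\in A_p$,*
$$|v|\le C\max\{\operatorname{dist}(v,I),\operatorname{dist}(v,J)\}.$$

*Proof.* (i) Under (G), the link from $(x,P)$ to $(y,Q)$ is induced by $\Gamma_y\Gamma_x^+$, which is uniformly bounded. Under (S), a sequence of links with unbounded norms would have a subsequence contradicting Lemma 11.

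(ii) Otherwise there are subalgebras $B_j$, ideals $I_j,J_j$ with intersection $P_j$, and unit vectors $v_j\in B_j\cap P_j^\perp$ whose distances to $I_j$ and $J_j$ tend to zero. Under (G), $B_j=V$. Pass to subsequential limits $B,I,J,P,v$, so that $v\in(I\cap J)\setminus P$.

For $a\in B_j^r$, $u\in I_j^r$, and $w\in J_j^r$, the vector $\Delta\phi(a;u,w)$ lies in both $I_j$ and $J_j$, hence in $P_j$. In the limit, $(*)$ applies to $P\subsetneq I\cap J$, a contradiction. ∎

**Lemma 13.** *If $I$ is a minimal ideal of $A_p$, then $\mathcal L$ induces all of $\operatorname{End}(I)$, and some Hessian $\beta_p$ is nonzero on $I\times I$.*

*Proof.* Write $p=(x,P)$. The space $I$ is a factor of $M_x+P$, and $\mathcal L$ acts on it irreducibly. Consider the maps $u\mapsto\psi_x(a+u)-\psi_x(a)$ from $I^r$ to $I$, for $a\in A_p^r$. If $\mathcal L$ commutes with a complex structure on $I$, these maps have complex-linear derivatives and are holomorphic. If all Hessians vanish on $I\times I$, they are linear. Both properties pass to the locally uniform limits $\phi_a$ and make the factor rigid. Neither can therefore occur, and the density theorem finishes the proof. ∎

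Now fix $k\ge1$, and define
$$M'=\{m\in M:m(q)=0\text{ for all }q\in\Omega_{k-1}\},\qquad I_p=\{m(p):m\in M'\}\quad(p\in\Omega_k).$$
The space $M'$ is $\mathcal L$-invariant, so $I_p$ is an ideal of $A_p$.

**Lemma 14.** *For $p\in\Omega_k$, the ideal $I_p$ is nonzero if and only if $\dim A_p=k$ and $A_p$ has a unique minimal ideal. In that case $I_p$ is this ideal.*

*Proof.* The quotient of $A_p$ by a nonzero ideal is $A_q$ for a point $q\in\Omega_{k-1}$ over the same $x$. Hence $I_p$ lies in every nonzero ideal of $A_p$. It remains to show that $I_p\ne0$ when $\dim A_p=k$ and $A_p$ has a unique minimal ideal $I$.

By Lemma 13, choose $u_0,w_0\in I$, a Hessian $\beta$, and $\xi\in I^*$ with $\xi(\beta_p(u_0,w_0))\ne0$. Choose also $D\in\mathcal L$ acting on $I$ as $v\mapsto\xi(v)w_0$. Since $\beta_p(A_p,I)\subset I$, each $L\in\mathcal L$ defines a functional on $A_p$ by
$$\ell_L(v)=\xi\big(\beta_p(L_pv,w_0)\big).$$
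For $v\neq0$, the ideal $\mathcal Lv$ contains $I$, and hence $u_0$. So these functionals have no common kernel, and some $\ell_{L_1},\dots,\ell_{L_k}$ form a basis of $A_p^*$.

Put $\gamma_i(m,m')=D\beta(L_im,m')$. Choose $b_1,\dots,b_k,w\in M$ such that the $b_j(p)$ form a basis of $A_p$ and $w(p)=w_0$. Define
$$m=\sum_{\pi\in S_k}\operatorname{sign}(\pi)\,\gamma_1\big(b_{\pi(1)},\gamma_2(b_{\pi(2)},\dots\gamma_k(b_{\pi(k)},w)\dots)\big)\in M.$$
At any point $q$, the value $m(q)$ is an alternating $k$-linear function of $b_1(q),\dots,b_k(q)\in A_q$. It vanishes if $\dim A_q<k$, so $m\in M'$. At $p$ we have $(\gamma_i)_p(v,w_0)=\ell_{L_i}(v)w_0$. Therefore $m(p)=\det\big[\ell_{L_i}(b_j(p))\big]\,w_0\ne0$. ∎

**Scalars.** The sets $Z_d=\{p\in\Omega_k:\dim I_p\le d\}$ are closed, and $Z_n=\Omega_k$. Let $\mathcal J$ be the two-sided ideal of $\mathcal L$ generated by the maps $\beta(m,\cdot)$ with $m\in M'$. For $d\ge1$, let $\mathcal S_d$ be the algebra of functions $s:Z_d\to\mathbb R$ that vanish on $Z_{d-1}$ and for which some $L\in\mathcal J$ satisfies
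$$L_p|_{I_p}=s(p)\operatorname{Id}\qquad\text{for all }p\in Z_d.$$
For $m\in M'$, the product $sm$ then agrees on $Z_d$ with $Lm\in M'$.

**Lemma 15.** *The functions in $\mathcal S_d$ are continuous, and their common zero set is $Z_{d-1}$. Two points of $Z_d\setminus Z_{d-1}$ that they do not separate are linked.*

*Proof.* *Continuity.* If $I_p\ne0$, choose $m\in M'$ with $m(p)\ne0$. Near $p$ we have $s=\langle Lm,m\rangle/|m|^2$, which is continuous. Suppose instead that $I_p=0$. Since $L\in\mathcal J$, there are finitely many $m_i\in M'$ with $\|L_q\|\le\sum_i|m_i(q)|$ for all $q$. The right side tends to $0$ as $q\to p$, so $s(q)\to0=s(p)$.

*Zeros.* Let $\dim I_p=d$. By Lemma 13, $\mathcal J$ induces a nonzero two-sided ideal of $\operatorname{End}(I_p)$, and hence all of it. Evaluating $\chi_d$ on elements of $\mathcal J$ gives members of $\mathcal S_d$, and some evaluation is nonzero at $p$.

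*Separation.* Let $p,q\in Z_d\setminus Z_{d-1}$ be unlinked. Their kernels in $M$ are distinct, and both have codimension $k$. Thus $\{m(p):m\in M,\ m(q)=0\}$ is a nonzero ideal of $A_p$, so it contains $I_p$.

The two-sided ideal $\mathcal L^q=\{L\in\mathcal L:L_q=0\}$ contains $\beta(m,\cdot)$ whenever $m(q)=0$. By Lemma 13, it too induces all of $\operatorname{End}(I_p)$. The same is then true of $\mathcal L^q\mathcal J\subset\mathcal L^q\cap\mathcal J$. Evaluating $\chi_d$ on suitable elements of this intersection gives $s\in\mathcal S_d$ with $s(p)\ne0=s(q)$. ∎

*Proof of Theorem 10.* We show by induction on $k$ that $f$ is a uniform limit on $\Omega_k$ of members of $M$. This is trivial for $k=0$, since $f(p)\in A_p$. For $k=n$ it proves the theorem, since $\Omega_n$ contains every $(x,0)$.

Let $\varepsilon>0$. By induction, there is $h\in f+M$ with $|h|\le\varepsilon$ on $\Omega_{k-1}$. Like $f$, the function $h$ agrees with a member of $M$ at each pair of points. For $p\in\Omega_k$, the value $h(p)$ is within $\varepsilon$ of every nonzero ideal of $A_p$. Lemmas 12(ii) and 14 therefore give
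$$|h|\le C\varepsilon\ \text{ on }Z_0,\qquad \operatorname{dist}(h(p),I_p)\le\varepsilon\ \text{ for }p\in\Omega_k\setminus Z_0.\tag{1}$$
Subtracting a member of $M'$ from $h$ preserves all these properties. We claim that such subtractions can achieve $|h|\le(C+2d)\varepsilon$ on $Z_d$. The case $d=0$ is (1). Suppose that $|h|\le\delta:=(C+2d-2)\varepsilon$ on $Z_{d-1}$.

Identify the points of $Z_d$ that $\mathcal S_d$ does not separate. The quotient is compact Hausdorff. By Lemma 15, one class is $Z_{d-1}$, and every other class $Y$ consists of mutually linked points. For such a class, pick $p\in Y$ and use (1) to choose $m_Y\in M'$ with $|(h-m_Y)(p)|\le\varepsilon$. For $q\in Y$, the link sends $(h-m_Y)(p)$ to $(h-m_Y)(q)$, because $h$ agrees with a member of $M$ at both points. Hence $|h-m_Y|\le C\varepsilon\le\delta$ on $Y$. For $Y=Z_{d-1}$, the bound $\delta$ holds with $m_Y=0$.

Each class $Y$ has an open neighborhood in the quotient over which $|h-m_Y|<\delta+\varepsilon$, since the set where this fails is compact. For $Y\ne Z_{d-1}$, remove the class $Z_{d-1}$ from this neighborhood. Take a finite partition of unity $(u_i)$ subordinate to these neighborhoods. Then
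$$\Big|h-\sum_iu_im_{Y_i}\Big|\le\delta+\varepsilon\quad\text{on }Z_d.$$
Whenever $m_{Y_i}\ne0$, the function $u_i$ vanishes on $Z_{d-1}$ and is constant on classes. By Stone–Weierstrass it is a uniform limit from $\mathcal S_d$. Replacing these $u_i$ by close enough members of $\mathcal S_d$ turns the sum into a member of $M'$ on $Z_d$, with error at most $\delta+2\varepsilon$. This proves the claim.

Taking $d=n$ gives $m\in M$ with $|f-m|\le(C+2n)\varepsilon$ on $\Omega_k$. Since $\varepsilon$ was arbitrary, the induction is complete. ∎

### B.2 Proofs from Section 3

*Proof of Proposition 2.* Every network commutes with $\operatorname{Aut}\mathcal O$. Conversely, suppose that $f\sigma=\tau f$ for all networks $f$. The coordinate projections give $\sigma=\tau^{\oplus c}$. Fix a generating $x$, so that every vector is $f(x)$ for some network $f$. Applying the identity at $x$ to linear combinations of networks shows that $\tau$ is linear. Applying it to $\phi(f_1,\dots,f_r)$ shows that $\tau$ commutes with $\phi$. ∎

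*Proof of Theorem 7.* *Sufficiency.* For inputs $x$ and $y$, let $R=\{(f(x),f(y)):f\in\mathscr A_c\}$. This subspace of $\langle x\rangle\times\langle y\rangle$ is closed under the operations and projects onto both factors. Put $P=\{v:(v,0)\in R\}$ and $Q=\{w:(0,w)\in R\}$.

If $(a,b)\in R^r$ and $u\in P^r$, then $(a+u,b)\in R^r$, so $(\phi(a+u)-\phi(a),0)\in R$. Thus $P$ is an ideal of $\langle x\rangle$, and likewise $Q$ is an ideal of $\langle y\rangle$. Modulo $P\times Q$, the space $R$ is the graph of a partial symmetry $T$:
$$R=\{(v,w)\in\langle x\rangle\times\langle y\rangle:T(v+P)=w+Q\}.\tag{2}$$
A lawful map therefore agrees with a network at each pair of inputs. Apply Theorem 10 to the uniform closure $M$ of the networks on $K$, for which $M_x=\langle x\rangle$.

*Necessity.* Let $I/J$ be a rigid factor of a subalgebra $B$, with $B=V$ in part (a). Choose an ideal $I'\subset I$ minimal subject to $I'\not\subset J$. Then $I'+J=I$, and every element of $I'\setminus J$ generates $I'$ as an ideal.

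Choose a subspace $W\subset I'$ that maps isomorphically onto a line of $I/J$, real in the affine case and complex in the holomorphic case. Let $b$ be a basis of $B$, and put $K=\{(b,w):w\in W,\ |w|\le1\}$. These inputs generate $B$.

For distinct $(b,w),(b,w')\in K$, the space $R$ contains the diagonal of $B$ and the pair $(w-w',0)$. Hence $P\supset I'$ and $R\supset I'\times I'$. So every map $K\to I'$ agrees with a network at each pair of inputs, and is lawful.

On the other hand, induction on the construction of a network $f$ shows that
$$w\mapsto f(b,w)-f(b,0)\bmod J$$
takes values in $I/J$ and is linear, respectively holomorphic. Uniform limits keep this property on $|w|<1$. For $u\in I'\setminus J$, the continuous lawful map $(b,w)\mapsto|w|^2u$ does not have it. ∎

*Proof of Theorem 4.* Suppose $\mathcal O$ is nondegenerate. Then the only factor of $V$ is $V/0$, and it is not rigid. A partial symmetry between generating inputs $x$ and $y$ is either the map between zero spaces or an element $g\in\operatorname{Aut}\mathcal O$ with $y=gx$. So lawful means $\operatorname{Aut}\mathcal O$-equivariant, and Theorem 7(a) gives $\operatorname{Aut}\mathcal O$-universality.

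Conversely, suppose $\mathcal O$ is $H$-universal, and let $b\in V^n$ be a basis. For $g\in H$, equivariance of the network $(b,a)\mapsto\phi(a)$ on $\{(b,a),(gb,ga)\}$ gives $\phi(ga)=g\phi(a)$. Thus $H\le\operatorname{Aut}\mathcal O$. If there were $g\in\operatorname{Aut}\mathcal O\setminus H$, every map on $\{b,gb\}$ would be $H$-equivariant, whereas networks satisfy $f(gb)=gf(b)$. Hence $H=\operatorname{Aut}\mathcal O$.

Finally, every map on $\{(b,v):|v|\le1\}$ is $H$-equivariant, so every continuous function of $v$ must be approximable. If $\mathcal O$ is affine or holomorphic, so is every approximable function on $|v|<1$. If $P$ is an ideal, every approximable function sends inputs congruent modulo $P$ to outputs congruent modulo $P$. Each of the three degeneracies thus gives a contradiction. ∎

*Proof of Proposition 5.* (a) Ideals of $V$ are the subspaces invariant under all partial Jacobians. A complex structure makes $\mathcal O$ holomorphic exactly when it commutes with them. By the density theorem, the library is neither triangular nor holomorphic exactly when they generate $\operatorname{End}(V)$.

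(b) Each degeneracy passes from the operations to all networks. The map $b(u,w)v$ is not affine. For fixed nonzero $w$ and $v$, it is a nonconstant function of $u$ with values in a real line, so it is not holomorphic. If $P\ne V$ is an ideal, taking $v\notin P$ gives $b(P,V)=0$, whence $P=0$. ∎

### B.3 Proofs from Section 4

*Proof of Theorem 8.* (a) If $\operatorname{Aut}\mathcal O'\le\operatorname{Aut}\mathcal O$, every $\mathcal O$-network is $\operatorname{Aut}\mathcal O'$-equivariant, and Theorem 4 applies. Conversely, let $\mathcal O\preceq\mathcal O'$, $g\in\operatorname{Aut}\mathcal O'$, and $\phi\in\mathcal O$. Approximating $(b,a)\mapsto\phi(a)$ on $\{(b,a),(gb,ga)\}$, for a basis $b$, gives $\phi(ga)=g\phi(a)$.

(b) Let $\mathcal O$ be smooth and nondegenerate, and let $g_j\in\operatorname{Aut}\mathcal O$ converge to $g\in\operatorname{End}(V)$. Then $g$ commutes with the operations, so its kernel is an ideal. Hence $g\in\operatorname{Aut}\mathcal O$ or $g=0$. In the second case $\|g_j^{-1}\|\to\infty$, and the graphs of $g_j^{-1}$ converge to $0\times V$. Lemma 11 then gives an affine factor of $V$, a contradiction.

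Conversely, let $H$ be closed in $\operatorname{End}(V)$. On the manifold $H\backslash\operatorname{GL}(V)$, choose a smooth compactly supported function with values in $[0,1]$ that equals $1$ exactly at the base coset. Let $\eta$ be its pullback to $\operatorname{GL}(V)$. It is supported in $HD$ for a compact $D\subset\operatorname{GL}(V)$, and $HD$ is closed in $\operatorname{End}(V)$ because $H$ is. So $\eta$ extends smoothly by zero to $\operatorname{End}(V)$. Identify $\operatorname{End}(V)$ with $V^n$ by columns, and define
$$\phi_H(T,v)=\eta(T)\,v.$$
An invertible $g$ commutes with $\phi_H$ exactly when $\eta(gT)=\eta(T)$ for all $T$. This holds for $g\in H$, and taking $T=\operatorname{Id}$ shows that it holds for no other $g$.

For $v\ne0$, the map $T\mapsto\eta(T)v$ is bounded and nonconstant, so it is neither affine nor, by Liouville's theorem, holomorphic. Suppose $P$ is an ideal other than $0$ and $V$. Taking $v\notin P$ shows that $\eta(T)=\eta(T')$ whenever $T-T'$ has image in $P$. For $T=\operatorname{Id}$ and $T'$ a projection with kernel $P$, this gives $1=0$. Thus $\{\phi_H\}$ is nondegenerate.

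(c) Let $\mathcal O'$ consist of the homogeneous Taylor terms at $0$ of the operations in $\mathcal O$. Commuting with a given $g$, having a given ideal, having zero second derivative, and satisfying given Cauchy–Riemann equations are all analytic identities in $\phi$ and its derivatives. Comparing degrees and using analytic continuation, each holds for $\phi$ exactly when it holds for all its Taylor terms. So $\mathcal O'$ is nondegenerate and has the same group. Apply (a). ∎

### B.4 Proofs from Section 5

*Proof of Theorem 9.* (a) The graph $\{(x,\kappa(x)):x\in K\}$ is a compact set of generating inputs. An element $g\in G$ sends $(x,\kappa(x))$ into this graph exactly when $gx\in K$ and $\kappa(gx)=g\kappa(x)$. Apply Theorem 4.

(b) Put $E_g=\{x\in X:\kappa(gx)=g\kappa(x)\}$. Since $\kappa$ is $H$-equivariant, $E_g$ depends only on the coset $Hg$. For $g\notin H$ we have $E_g\ne X$, since otherwise every $f(x,\kappa(x))$ would commute with $g$. By analyticity, $E_g$ is closed and null. Let $E$ be the finite union of these sets, and apply (a).

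(c) The library $\mathcal O\cup\{\phi_H\}$ is nondegenerate and has group $G\cap H=H$. Apply Theorem 4. ∎

*Proof of the claim in Case Study 3.* Write $\gamma$ for the gate and put $\nu(v)=(|v_i|^2v_i)_i$. Locally uniformly,
$$\nu(v)=\lim_{t\to0}\frac{\gamma(tv)-\sigma(0)tv}{\sigma'(0)t^3}.$$
So the uniform closure $M$ of the networks is closed under $\nu$. By (2), a lawful map agrees with a member of $M$ at each pair of inputs. It therefore suffices to verify (S) for the library $\{\nu\}$ and apply Theorem 10 to that library.

Let $I/J$ be a factor of a $\nu$-subalgebra $B$, and identify it with $W=I\cap J^\perp$. Since $\nu$ is a gradient, its Jacobians are symmetric. At points of $B$ they preserve $I$ and $J$, and hence $W$. Thus $\nu(u)=\tfrac13D\nu(u)u\in W$ for $u\in W$, and the induced map $\nu_0$ is $\nu|_W$.

This map is homogeneous of degree three, and $\langle\nu(u),u\rangle=\sum_i|u_i|^4>0$ for $u\ne0$. It is therefore not linear. If it were holomorphic for some complex structure on $W$, we would have $\nu(e^{i\theta}u)=e^{3i\theta}\nu(u)$. The positive function $\langle\nu(e^{i\theta}u),e^{i\theta}u\rangle$ would then have mean zero in $\theta$, which is impossible. So the factor is not rigid. ∎
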